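# Constant-Factor Bicriteria Approximation of Probabilistic Explanations for Monotone Tree Ensembles of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A *probabilistic explanation* is a small set of features that determines the prediction of a classifier with high probability. We study such explanations over uniformly distributed Boolean features, for ensembles of depth-$r$ trees that are monotone in the candidate features. The number of trees and their leaf values are arbitrary. Let $\mathrm{opt}_k$ be the least error of an explanation of size at most $k$. For fixed $r,\delta,\varepsilon$, we give a randomized polynomial-time algorithm that finds, for every instance, an explanation of size $O(2^r k/(r\delta))$ and error at most $(1+\delta)\,\mathrm{opt}_k+\varepsilon$. No curvature assumption is made. Under the Small-Set Expansion Hypothesis, every size factor below $(2^r-1)/r$ is NP-hard to achieve, so the dependence on the depth is optimal up to a constant. Under the same hypothesis, smallest *abductive* explanations are NP-hard to approximate within any constant, already at depth two. For these models, probabilistic explanations are therefore easier to approximate than exact ones. Without monotonicity, every constant factor is NP-hard at depth two.

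## 1 INTRODUCTION

One way to justify a prediction $h(x)$ is to exhibit features of $x$ that force it. A subset-minimal such set is an *abductive explanation* [Ignatiev et al., 2019]. These sets are often too long to read. *Probabilistic explanations* [Wäldchen et al., 2021] shorten them by allowing a small fraction of the instances that share the chosen features to be classified differently.

So far, this relaxation has mostly made computation harder. Finding small probabilistic explanations is $\mathrm{NP}^{\mathrm{PP}}$-hard in general [Wäldchen et al., 2021]. For a single decision tree it is NP-hard [Arenas et al., 2022] and hard to approximate [Kozachinskiy, 2023]. The main tractable case is that of linear models, once a small additive slack in the error is allowed [Subercaseaux et al., 2025].

Bounia and Koriche [2023] approached the problem through approximation algorithms. They observed that the number of mistakes of an explanation is supermodular, and analyzed greedy methods in terms of the curvature of this function. Two difficulties remain. First, the curvature can be very close to one. For a conjunction of $d$ features it equals $1-2^{1-d}$, which makes the resulting factors at least exponential in $d$. Second, the methods must count mistakes, which is #P-hard even for ensembles of depth-one trees [Barceló et al., 2020]. Those authors asked which approximation factor is optimal, and whether sampling can handle classifiers for which counting is intractable.

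We answer both questions, in bicriteria form, for *monotone tree ensembles*. In such a model, each candidate feature pushes all trees in the same direction, while the other features are unrestricted. As in the work above, features are Boolean and errors are measured under the uniform distribution. For trees of depth $r$, our algorithm finds an explanation with

$$\text{error}\le(1+\delta)\,\mathrm{opt}_k+\varepsilon
\qquad\text{and}\qquad
\text{size}\le \frac{144}{\delta}\cdot\frac{2^r}{r}\,k+\Big(2+\frac1r\log\frac1\varepsilon\Big)^{O(r)} .$$

It is randomized, and runs in time polynomial in the input size, $2^r$ and $1/\varepsilon$. The size bound does not depend on the dimension, the number of trees or the leaf values.

Three hardness results complement this guarantee. Under the Small-Set Expansion Hypothesis, the size factor cannot be less than $(2^r-1)/r$, and no constant factor is possible with $\varepsilon=0$. Without monotonicity, constant factors are NP-hard. The last two results hold at depth two.

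The reason why the probabilistic problem is easier is the following. To complete a conjunction of $r$ features with certainty, an explanation must contain all of them. This leads to dense subgraph problems. In a random completion, one feature suffices whenever chance supplies the other $r-1$. We show that, on average, such single-feature gains capture an $\Omega(r/2^r)$ fraction of what a covering relaxation promises. We then show that a few additional features make this comparison hold for almost every completion.

Section 2 states the problem and proves the hardness results. Section 3 establishes the comparison for one tree. Section 4 presents the algorithm, and Section 5 discusses related work and open questions.

## 2 PROBABILISTIC EXPLANATIONS

We first fix the setting, and then determine which guarantees are out of reach.

### 2.1 NOTATION AND PROBLEM FORMULATION

Let $[d]=\{1,\dots,d\}$. For a classifier $h:\{0,1\}^d\to\{0,1\}$, an instance $x$ and a set $S\subseteq[d]$, the *error* of $S$ is

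$$\mathrm{err}(S)=\Pr_y\big[h(y)\ne h(x)\mid y_i=x_i\text{ for all }i\in S\big].$$

Unless stated otherwise, a random $y$ is uniform on $\{0,1\}^d$. Given a set $I\subseteq[d]$ of *candidate features*, let

$$\mathrm{opt}_k=\min\{\mathrm{err}(S):S\subseteq I,\ |S|\le k\}.$$

The set $I$ may be $[d]$, or an abductive explanation that we wish to shorten.

An *ensemble of depth $r\ge1$* consists of decision trees $T_1,\dots,T_m$ of depth at most $r$ with rational leaf values, and a rational threshold $\theta$. No feature is tested twice on a path. The *score* is $p=\sum_t T_t$, and $h(y)=1$ exactly when $p(y)\ge\theta$. This covers random forests and boosted trees. The ensemble is *monotone on $I$* if, for each $i\in I$, either all trees are non-decreasing in $y_i$ or all trees are non-increasing in $y_i$.

**Problem 1.** Given an ensemble that is monotone on $I$, an instance $x$, an integer $k\in[d]$, and parameters $\delta\in(0,1]$ and $\varepsilon\in(0,\frac12)$, find a short set $S\subseteq I$ with $\mathrm{err}(S)\le(1+\delta)\,\mathrm{opt}_k+\varepsilon$.

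An algorithm has *size factor* $\alpha$ if its output always satisfies $|S|\le\alpha k$.

We use two standard tail bounds.

- *Chernoff.* A sum of independent variables in $[0,1]$ with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Bounded differences* [McDiarmid, 1989]. Suppose that changing the $j$th of several independent bits changes $Z$ by at most $c_j$. Then each of the events $Z\le\mathbb EZ-t$ and $Z\ge\mathbb EZ+t$ has probability at most $\exp(-2t^2/\sum_jc_j^2)$.

### 2.2 A NORMAL FORM

We may assume that $h(x)=1$. Otherwise, replace $(p,\theta)$ by $(-p,-\theta+1/N)$, where $N$ is a common denominator of $\theta$ and the leaf values. After negating some features, we may also assume that $x=(1,\dots,1)$. Write $y\vee S$ for the instance obtained from $y$ by setting the features of $S$ to $1$. Then

$$\mathrm{err}(S)=\Pr_y[p(y\vee S)<\theta].\tag{1}$$

Suppose that the ensemble is monotone on $I$. Let $A$ be the set of features of $I$ in which all trees are non-decreasing. Removing a feature of $I\setminus A$ from $S$ cannot increase (1), so $\mathrm{opt}_k$ is attained on a subset of $A$. We assume $A\neq\varnothing$, since otherwise the empty set is optimal.

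A tree $T$ with distinct leaf values $\lambda_0<\lambda_1<\cdots$ equals $\lambda_0+\sum_{j\ge1}(\lambda_j-\lambda_{j-1})\mathbf 1[T\ge\lambda_j]$. Moving the constants into $\theta$, we obtain

$$p=\sum_{f\in\mathcal F}w_f\,f.\tag{2}$$

Here $w_f>0$, and each $f$ is a $\{0,1\}$-valued tree of depth at most $r$ that is non-decreasing in every feature of $A$. Let $V_f$ be the set of features occurring in $f$, so $|V_f|\le2^r$.

Finally, define

$$\rho_s=\frac{2^s-1}{s},\qquad K=\rho_1+\dots+\rho_r .$$

The sequence $\rho_s$ is increasing, and

$$r\le K\le3\cdot2^r/r.\tag{3}$$

The upper bound is checked directly for $r\le3$. It extends by induction, because $3/r\le4/(r+1)$ for $r\ge3$.

### 2.3 LIMITS OF APPROXIMATION

Consider a regular graph on $n$ vertices, possibly with edge weights. For a vertex set $R$, let $e(R)$ be the probability that a uniform vertex and a random neighbor of it both lie in $R$. The *Small-Set Expansion Hypothesis* (SSEH) [Raghavendra and Steurer, 2010, Raghavendra et al., 2012] asserts that for every $\eta>0$ there is $\sigma>0$ such that the following cases are NP-hard to distinguish.

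- **Yes:** some $R$ with $|R|=\sigma n$ has $e(R)\ge(1-\eta)\sigma$.
- **No:** every $R$ with $|R|=\sigma n$ has $e(R)\le\eta\sigma$.

**Proposition 1.** Assume SSEH. The following problems are NP-hard for ensembles that are monotone on $I=[d]$, even with $k=\Omega(d)$.

(i) For any fixed depth $r\ge2$, any $1\le\alpha<\rho_r$ and any $\varepsilon\in(0,\frac12)$: distinguish $\mathrm{opt}_k\le\varepsilon$ from $\mathrm{opt}_{\alpha k}\ge1-\varepsilon$.

(ii) For depth two and any fixed $\alpha\ge1$: distinguish $\mathrm{opt}_k=0$ from $\mathrm{opt}_{\alpha k}>0$.

*Proof.* Fix $r$ and $\alpha$, and take an instance of small-set expansion, with $\eta$ chosen below. We may assume that $n$ exceeds any given constant. The features are the pairs $(v,j)$ with $v$ a vertex and $j\in[r]$. Draw a uniform vertex $u$ and independent random neighbors $v_1,\dots,v_r$ of $u$, and define

$$p(y)=\Pr_{u,v_1,\dots,v_r}\big[y_{(v_j,j)}=1\text{ for all }j\in[r]\big].$$

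This is a non-negative combination of at most $n^r$ conjunctions of $r$ features, hence a monotone ensemble of depth $r$. Take $x=(1,\dots,1)$ and $k=r\sigma n$. For a set $S$ of features, let $N_S$ be the number of indices $j$ with $(v_j,j)\in S$. Then

$$\mathbb E_y\,p(y\vee S)=2^{-r}\,\mathbb E\,2^{N_S},\qquad \mathbb E N_S=|S|/n.$$

In the Yes case, take $S=R\times[r]$. A union bound gives $\Pr[N_S=r]\ge(1-r\eta)\sigma$, so

$$\mathbb E_y\,p(y\vee S)\ge2^{-r}+(1-2^{-r})(1-r\eta)\sigma.\tag{4}$$

Consider the No case. For $c\ge1$, every set $R$ of at most $c\sigma n$ vertices has $e(R)\le2c^2\eta\sigma$. If $|R|\le\sigma n$, this follows by enlarging $R$. Otherwise, a random subset of size $\sigma n$ retains each edge of $R$ with probability at least $1/(2c^2)$.

Let $|S|\le\alpha k$, and let $R_0$ be the set of vertices occurring in $S$. Let $\pi_u$ be the probability that a random neighbor of $u$ lies in $R_0$, so that $\mathbb E\pi_u=|R_0|/n\le\alpha r\sigma$. Put $\tau=\eta^{1/3}$ and $R_1=\{u:\pi_u>\tau\}$. By Markov's inequality, $|R_0\cup R_1|\le(2\alpha r/\tau)\sigma n$. Hence

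$$\mathbb E\pi_u^2\le\tau\alpha r\sigma+e(R_0\cup R_1)\le9\alpha^2r^2\eta^{1/3}\sigma.$$

Summing over pairs of indices gives $\Pr[N_S\ge2]\le\zeta\sigma$, where $\zeta=5\alpha^2r^4\eta^{1/3}$. Since $2^{N_S}\le1+N_S+2^r\mathbf 1[N_S\ge2]$, we obtain

$$\mathbb E_y\,p(y\vee S)\le2^{-r}+(\alpha r2^{-r}+\zeta)\sigma.\tag{5}$$

For (i), we have $\alpha r2^{-r}<1-2^{-r}$. So for small enough $\eta$, the right side of (4) exceeds that of (5) by a positive constant. Choose a rational constant $\theta$ strictly between them. Then $h(x)=1$, since $p(x)=1$. Each of the $rn$ features changes $p$ by at most $1/n$. By bounded differences, the error is $e^{-\Omega(n)}$ in the Yes case. In the No case it is $1-e^{-\Omega(n)}$ for every $S$ with $|S|\le\alpha k$.

For (ii), take $r=2$ and $\theta=\sigma/2$, with $\eta$ so small that $\eta,\zeta<\frac14$. The minimum of $p(y\vee S)$ over $y$ equals $\Pr[N_S=2]$. It is at least $\theta$ in the Yes case, and less than $\theta$ in the No case. □

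Part (ii) says that the size of a smallest abductive explanation is hard to approximate within any constant. It also shows that the slack $\varepsilon$ in Problem 1 is needed. The next result shows that monotonicity is needed too.

**Proposition 2.** There is a constant $c>0$ such that the following holds for all fixed $\xi\in(0,1)$ and $\varepsilon\in(0,\frac12)$. For unrestricted ensembles of depth two, with $I=[d]$ and $k\le d^{\xi}$, it is NP-hard to distinguish $\mathrm{opt}_k\le\varepsilon$ from $\mathrm{opt}_{cd}\ge1-\varepsilon$.

*Proof.* For some $\gamma>0$ the following problem is NP-hard [Berman and Karpinski, 1999]. Given a cubic graph with $n$ vertices and $m$ edges, and a number $t\le m$, distinguish a maximum cut of at least $t$ from a maximum cut of at most $t-\gamma m$.

Use one feature per vertex, and $N=m^{\lceil1/\xi\rceil}$ extra features. For each edge, add a tree with value $0$, $6$ or $4$ when zero, one or two of its endpoints have value $1$. For each extra feature $j$, add the tree $(m/N)(2y_j-1)$. Let $x=(1,\dots,1)$, $k=n$ and $\theta=4m+t-\gamma m/2$. Then $p(x)=5m\ge\theta$ and $k\le d^\xi$.

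If $S$ consists of a vertex set $R$ and $s$ extra features, then

$$\mathbb E_y\,p(y\vee S)=4m+\mathrm{cut}(R)+sm/N.$$

In the first case, this is at least $\theta+\gamma m/2$ for some $S$ of size at most $k$. In the second case, it is at most $\theta-\gamma m/4$ whenever $|S|\le\gamma d/8$, because $d\le2N$. The squared differences sum to at most $324n+4m^2/N=O(m)$. The bounded differences inequality gives the claim for large $m$, with $c=\gamma/8$. □

## 3 BLOCKERS AND PIVOTS

From now on, the ensemble has the normal form (2). We fix a *fractional explanation* $q\in[0,1]^A$ and write $q(B)=\sum_{i\in B}q_i$. Blockers will bound from above what an explanation can gain, and pivots will bound it from below.

### 3.1 BLOCKERS

Suppose that $f(y)=0$. A set $B\subseteq A$ is a *blocker* for $f$ at $y$ if $f(y\vee(A\setminus B))=0$. Let $\kappa_f(y)$ be the least value of $q(B)$ over all blockers, and put $\kappa_f(y)=0$ when $f(y)=1$. Define

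$$\kappa(y)=\sum_f w_f\,\kappa_f(y).$$

Blockers can be read off paths. If $U\subseteq A$ and $f(y\vee U)=0$, let $B(y,U)$ be the set of features of $A$ tested with outcome $0$ on the path of $y\vee U$. The instance $y\vee(A\setminus B(y,U))$ follows the same path, so $B(y,U)$ is a blocker at $y$. It has at most $r$ elements, all of which are zeros of $y$ outside $U$. Every blocker $B$ contains $B(y,A\setminus B)$. Thus a cheapest blocker consisting of zeros of $y$ can be found by scanning the leaves of $f$.

We also need a simpler proxy for $\kappa_f$. With $A_\lambda=\{i\in A:q_i\ge\lambda\}$, let

$$\tilde\kappa_f(y)=\max_{\lambda\in\{q_i\,:\,i\in A\}}\ \lambda\,\big(f(y\vee A_\lambda)-f(y)\big).$$

**Proposition 3.** For every $f\in\mathcal F$, every instance $y$ and every $U\subseteq A$:

(i) if $f(y)=0$ and $f(y\vee U)=1$, then $U$ meets every blocker at $y$;

(ii) $\kappa_f(y)\le\kappa_f(y\vee U)+r\,\big(f(y\vee U)-f(y)\big)$;

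(iii) $\tilde\kappa_f(y)\le\kappa_f(y)\le r\,\tilde\kappa_f(y)$.

*Proof.* All claims are trivial when $f(y)=1$, so let $f(y)=0$. Part (i) follows from monotonicity.

For (ii), if $f(y\vee U)=0$, then every blocker at $y\vee U$ is a blocker at $y$. Otherwise, use $\kappa_f(y)\le|B(y,\varnothing)|\le r$.

The first inequality of (iii) follows from (i) with $U=A_\lambda$. For the second, let $U=\{i\in A:q_i>\tilde\kappa_f(y)\}$. By the definition of $\tilde\kappa_f$, we have $f(y\vee U)=0$. The blocker $B(y,U)$ has at most $r$ elements, each of weight at most $\tilde\kappa_f(y)$. □

### 3.2 PIVOTS

A feature $i\in A$ is a *pivot* for $f$ at $y$ if $f(y)=0$ and $f(y\vee\{i\})=1$. A pivot must be tested, with outcome $0$, on the path of $y$. If it is the $j$th test with outcome $0$ on that path, put

$$b_{f,i}(y)=\rho_{r-j+1}.$$

If $i$ is not a pivot, put $b_{f,i}(y)=0$. The following comparison is the source of the factor $2^r/r$.

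**Proposition 4.** Let $f\in\mathcal F$.

(i) For every $y$ and every $H\subseteq A$, we have $\sum_{i\in H}b_{f,i}(y)\le K\,\big(f(y\vee H)-f(y)\big)$.

(ii) Let $Q$ be a subcube obtained by fixing all features outside $A$ arbitrarily, and fixing some features of $A$ to $1$. Then

$$\sum_{y\in Q}\kappa_f(y)\le\sum_{y\in Q}\sum_{i\in A}q_i\,b_{f,i}(y).$$

*Proof.* For (i), the left side vanishes unless $H$ contains a pivot. In that case the right side is $K$. The left side is at most $K$, because distinct pivots have distinct ranks $j$.

For (ii), let $y\in Q$ satisfy $f(y)=0$. Let $\mathcal U(y)$ be the family of inclusion-minimal sets $U\subseteq A$ with $f(y\vee U)=1$. Choosing a feature of least weight in each member of $\mathcal U(y)$ yields a blocker. Therefore

$$\kappa_f(y)\le\sum_{U\in\mathcal U(y)}\ \sum_{i\in U}\frac{q_i}{|U|}.$$

Charge the summand indexed by $(y,U,i)$ to the pair $(y',i)$, where $y'=y\vee(U\setminus\{i\})$. Then $y'\in Q$, and $i$ is a pivot at $y'$ by the minimality of $U$.

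Fix such a pair. Let $j$ be the rank of $i$ at $y'$, and let $z=y'\vee\{i\}$. Let $N$ be the set of features of $A$ that equal $1$ in $z$ and whose change to $0$ makes $f$ false. Every feature of $N$ is tested with outcome $1$ on the path of $z$. That path agrees with the path of $y'$ until $i$ is tested, so it contains at least $j-1$ outcomes $0$. Hence $|N|\le r-j+1$.

If $(y,U,i)$ is charged to $(y',i)$, then $z=y\vee U$, and minimality gives $i\in U\subseteq N$. Moreover $U$ determines $y$, which is $z$ with the features of $U$ set to $0$. The total charge is thus at most

$$q_i\sum_{s=1}^{|N|}\binom{|N|-1}{s-1}\frac1s=q_i\,\rho_{|N|}\le q_i\,b_{f,i}(y').\qquad\square$$

**Example 1.** Let $f=y_1\wedge\dots\wedge y_r$ and $A=[r]$, with all $q_i$ equal to $\lambda$. Each of the $2^r-1$ negative instances has $\kappa_f=\lambda$. Only $r$ of them have a pivot, and its weight is $\rho_r$. So (ii) holds with equality on the whole cube.

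This example also shows that $\kappa_f$ can be positive at instances that have no pivot. The comparison holds only on average, and Section 4.3 deals with this.

### 3.3 NARROW FUNCTIONS

A *term* is a conjunction of at most $2r$ literals, viewed as a $\{0,1\}$-valued function. On any subcube, a term is either identically zero or has mean at least $4^{-r}$. Consequently, if $g$ is a sum, or a maximum, of non-negative multiples of terms, then every subcube $Q$ satisfies

$$\max_{y\in Q}g(y)\le4^r\,\mathbb E[g(y)\mid y\in Q].\tag{6}$$

For any $U,U'\subseteq A$, the two leaves of $f$ reached by $y\vee U$ and $y\vee U'$ partition the cube into at most $4^r$ terms. Hence the functions $f(y\vee U)-f(y)$ and $b_{f,i}(y\vee U)$ are both sums and maxima of non-negative multiples of terms. It follows that $\tilde\kappa_f$ is such a maximum. These representations can be computed in polynomial time.

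## 4 APPROXIMATION ALGORITHM

The algorithm first learns a fractional explanation and then rounds it. Throughout this section, $\beta\in(0,\frac1{20})$ is an accuracy parameter. *Polynomial time* means polynomial in the input size, $2^r$ and $1/\beta$.

### 4.1 MULTIPLICATIVE ASCENT

For a fractional explanation $q$, let $S_q=\{i:q_i=1\}$. An instance $y$ is *deficient* for $q$ if

$$\kappa(y\vee S_q)<8K\,\big(\theta-p(y\vee S_q)\big),\tag{7}$$

where $\kappa$ is computed from $q$. The rounding will repair almost all instances that are not deficient. Algorithm 1 makes deficient instances rare by applying the Winnow update [Littlestone, 1988] to cheapest blockers.

> **Algorithm 1: Multiplicative Ascent**
>
> Set $C=24K/\delta$, $T=\lceil k\log_2(2d)/\beta\rceil$, and $u_i=1$ for all $i\in A$.
>
> For $t=1,\dots,T$:
> 1. Set $q^t_i=\min\{1,\ Ck\,u_i/\sum_ju_j\}$ for all $i\in A$, and $S=S_{q^t}$.
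> 2. Draw a uniform instance $y$. If it is not deficient for $q^t$, go to the next round.
> 3. Set $D=\theta-p(y\vee S)$. For each $f$ with $f(y\vee S)=0$, find a $q^t$-cheapest blocker $B_f$ at $y\vee S$ that is disjoint from $S$.
> 4. For each $i\in A$, set $g_i=\min\{1,\ \frac1D\sum_{f:\,i\in B_f}w_f\}$ and multiply $u_i$ by $1+g_i$.
>
> Return $q^t$ for a uniform $t\in[T]$.

In step 3 we have $D>0$ by (7), and the required blockers exist by Section 3.1.

**Proposition 5.** Algorithm 1 runs in polynomial time. Its output satisfies $\sum_iq_i\le Ck$ and

$$\Pr_{q,\,y}[y\text{ is deficient for }q]\le(1+\delta)\,\mathrm{opt}_k+2\beta.$$

*Proof.* Each update increases the bit length of the weights by a fixed polynomial in the input size. The first two claims follow by inspection.

Let $S^*\subseteq A$ attain $\mathrm{opt}_k$. Let $M$ be the number of rounds with an update. Let $F$ be the number of rounds in which $p(y\vee S^*)<\theta$, so that $\mathbb EF=T\,\mathrm{opt}_k$.

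In an update, $g_i=0$ on $S$, and $u_i/\sum_ju_j=q^t_i/(Ck)$ outside $S$. By (7),

$$\frac{\sum_iu_ig_i}{\sum_ju_j}\le\frac{\kappa(y\vee S)}{Ck\,D}<\frac{8K}{Ck}=\frac{\delta}{3k}.$$

The final total weight is therefore at most $d\,e^{\delta M/(3k)}$.

Now consider an update with $p(y\vee S^*)\ge\theta$. The trees that are false at $y\vee S$ and true at $y\vee S\vee S^*$ have total weight at least $D$. By Proposition 3(i), $S^*$ meets $B_f$ for each of them. Hence $\sum_{i\in S^*}g_i\ge1$, and the product $\prod_{i\in S^*}u_i$ at least doubles. There are at least $M-F$ such updates, and weights never decrease. Thus

$$2^{M-F}\le\big(d\,e^{\delta M/(3k)}\big)^k\le d^k\,2^{\delta M/2}.$$

Since $\delta\le1$, this gives $M\le(1+\delta)(F+k\log_2d)$. The instance drawn in round $t$ is independent of $q^t$, so the probability in the statement equals $\mathbb EM/T$. This is at most $(1+\delta)(\mathrm{opt}_k+\beta)$. □

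### 4.2 SAMPLING FOR ALL INSTANCES AT ONCE

The rounding adds a few features that must be useful for almost every instance $y$. To find them, we use the following theorem.

> **Decision list compression** [Lovett et al., 2020, Theorem 1.1 and Lemma 2.7]. Consider an ordered list of conjunctions of at most $w$ literals each, ending with the empty conjunction. For every $\gamma\in(0,1)$, there is a set of $(2+\frac1w\log\frac1\gamma)^{O(w)}$ entries that contains the first entry satisfied by a uniform $y$ with probability at least $1-\gamma$.

Call a quantity *small* if it is at most $(2+\frac1r\log\frac1\beta)^{O(r)}$, with an absolute constant in the exponent. A set is small if its size is. Both $2^{O(r)}$ and $\log\frac1\beta$ are small, and so is the product of two small quantities. Every small quantity is at most $2^{O(r)}\beta^{-O(1)}$. Replacing $\beta$ by $2^{-O(r)}\beta^{O(1)}$ does not enlarge this class.

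**Proposition 6.** Let $g_1,\dots,g_N$ be given as maxima of non-negative multiples of terms. Let $g=\sum_eg_e$, and let $L$ be a small positive integer. A randomized polynomial-time procedure returns a small set $P\subseteq[N]$. Its random choices also define indices $\xi_1(y),\dots,\xi_L(y)\in[N]$ for every $y$ with $g(y)>0$, such that:

(i) for each fixed $y$, these indices are independent, and each equals $e$ with probability $g_e(y)/g(y)$;

(ii) with probability at least $1-\beta$ over $y$ and the procedure, either $g(y)=0$ or all of them belong to $P$.

*Proof.* Draw independent exponential variables $\tau_1,\dots,\tau_N$ of rate one. Give the key $\tau_e/\lambda$ to each term that occurs in $g_e$ with coefficient $\lambda>0$. Sort all these terms by increasing key, and append the empty conjunction. Only comparisons between keys are needed, so the $\tau_e$ can be generated digit by digit.

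If $g(y)>0$, the first term satisfied by $y$ belongs to the index $e$ that minimizes $\tau_e/g_e(y)$. Call this index $\xi(y)$. Since $\tau_e/g_e(y)$ is exponential with rate $g_e(y)$, the index $\xi(y)$ has the law stated in (i).

Let $\gamma=\beta/(4L)$. By the compression theorem, a small number $M$ of entries contain the first satisfied entry with probability at least $1-\gamma$. By sampling, estimate for each entry the probability that it is the first one satisfied. Use accuracy $\gamma/M$ and total failure probability $\gamma$. Keep the $M$ entries with the largest estimates, and put their indices in $P$. If all estimates are accurate, these entries have total probability at least $1-3\gamma$. Hence $\Pr[g(y)>0,\ \xi(y)\notin P]\le4\gamma$.

Repeat this construction $L$ times independently and take the union of the resulting sets. □

### 4.3 ROUNDING

The first step turns the average comparison of Proposition 4 into one that holds at most instances. For $J\subseteq A$, write

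$$a^J_i(y)=\sum_fw_f\,b_{f,i}(y\vee J).$$

**Proposition 7.** Given $q$, a randomized polynomial-time procedure returns a small set $J\subseteq A$ such that, with probability at least $1-2\beta$ over $J$ and $y$,

$$\tfrac12\,\kappa(y)\le r\,\big(p(y\vee J)-p(y)\big)+\sum_{i\in A}q_i\,a^J_i(y).\tag{8}$$

*Proof.* We put into $J$ the features that occur in a large share of the relevant trees. Once these are fixed, a concentration argument applies. Set

$$\eta=\frac{2^{-11r-1}}{\ln(1/\beta)},\qquad\eta'=2^{-2r-1}\eta,\qquad\beta'=2^{-2r-2}\beta .$$

*Choice of $J$.* Let $g_f=w_f\tilde\kappa_f$ and $g=\sum_fg_f$. Call a feature $j$ *heavy at $y$* if

$$g(y)>0\qquad\text{and}\qquad\sum_{f:\,j\in V_f}g_f(y)\ge\eta'g(y).$$

Since $|V_f|\le2^r$, at most $2^r/\eta'$ features are heavy at any $y$. Apply Proposition 6 to the functions $g_f$, with accuracy $\beta'$ and

$$L=\Big\lceil\frac1{\eta'}\ln\frac{2^r}{\eta'\beta'}\Big\rceil .$$

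Let $J=A\cap\bigcup_{f\in P}V_f$, which is small.

For fixed $y$, a given heavy feature occurs in none of the trees $\xi_1(y),\dots,\xi_L(y)$ with probability at most $e^{-\eta'L}$. A union bound and Proposition 6(ii) give

$$\Pr_{J,\,y}[\text{some feature of }A\setminus J\text{ is heavy at }y]\le2\beta'.\tag{9}$$

*Regular subcubes.* Given $J$, partition the cube into subcubes $Q$ by fixing all features outside $A\setminus J$. For such a subcube, define

$$s_f=\max_{y\in Q}g_f(y),\qquad W=\sum_fs_f,\qquad W_j=\sum_{f:\,j\in V_f}s_f.$$

Call $Q$ *regular* if $W_j\le\eta W$ for all $j\in A\setminus J$.

Suppose that $W_j>\eta W$ for some $j\in A\setminus J$. On $Q$, the sum $\sum_{f:\,j\in V_f}g_f(y)$ lies in $[0,W_j]$. By (6), its mean is at least $4^{-r}W_j$. So with probability at least $2^{-2r-1}$ on $Q$, it is at least

$$2^{-2r-1}W_j>\eta'W\ge\eta'g(y),$$

and then $j$ is heavy at $y$. Comparing with (9), the subcube containing $y$ is irregular with probability at most $2^{2r+1}\cdot2\beta'=\beta$.

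*Concentration.* Fix $J$ and a regular subcube $Q$. It remains to show that (8) fails on at most a fraction $\beta$ of $Q$. If $W=0$, then $\kappa$ vanishes on $Q$ by Proposition 3(iii), and (8) holds. So assume $W>0$, and let

$$G_f(y)=r\,\big(f(y\vee J)-f(y)\big)+\sum_{i\in A}q_i\,b_{f,i}(y\vee J).$$

The right side of (8) is $\sum_fw_fG_f(y)$.

When $y$ is uniform on $Q$, the instance $y\vee J$ is uniform on a subcube of the kind considered in Proposition 4(ii). Together with Proposition 3(ii), this gives $\mathbb E_Q\kappa_f\le\mathbb E_QG_f$. Choose $\lambda_f\in[0,1]$ such that $\lambda_f\mathbb E_QG_f=\mathbb E_Q\kappa_f$, and define

$$Z(y)=\sum_fw_f\big(\lambda_fG_f(y)-\tfrac12\kappa_f(y)\big).$$

Inequality (8) holds whenever $Z(y)\ge0$. By Proposition 3(iii) and (6),

$$\mathbb E_QZ=\tfrac12\,\mathbb E_Q\kappa\ge\tfrac12\,\mathbb E_Qg\ge2^{-2r-1}W.$$

On $Q$ we have $0\le w_f\kappa_f\le rs_f$. Applying (6) to $G_f$, we also get $0\le w_f\lambda_fG_f\le4^rrs_f$. So the summand of $Z$ indexed by $f$ ranges over an interval of length at most $2r4^rs_f\le8^rs_f$. It depends only on the features in $V_f$. Changing a free feature $j$ therefore changes $Z$ by at most $8^rW_j$. By regularity,

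$$\sum_{j\in A\setminus J}(8^rW_j)^2\le2^{6r}\cdot\eta W\cdot2^rW=2^{7r}\eta W^2.$$

The bounded differences inequality now gives $\Pr_Q[Z<0]\le\exp(-2^{-11r-1}/\eta)=\beta$. □

The second step replaces $q$ by a set in the last sum of (8). Independent rounding handles features with small contributions, and Proposition 6 handles the others.

**Proposition 8.** Fix $q$ and $J$. Let $H_0$ contain each $i\in A$ independently with probability $q_i$. A randomized polynomial-time procedure returns a small set $H_1\subseteq A$ such that, with probability at least $1-2\beta$ over $H_0$, $H_1$ and $y$,

$$\sum_{i\in H_0\cup H_1}a^J_i(y)\ge\frac14\sum_{i\in A}q_i\,a^J_i(y).\tag{10}$$

*Proof.* Let $\ell=16\ln(1/\beta)$. Apply Proposition 6 with $L=\lceil2\ell\rceil$ to the functions $q_iw_fb_{f,i}(y\vee J)$, indexed by the pairs $(f,i)$. Let $H_1$ be the set of features $i$ such that $(f,i)\in P$ for some $f$.

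Fix $y$, and write $a_i=a_i^J(y)$ and $Y=\sum_iq_ia_i$. We may assume $Y>0$. Call $i$ *large* if $a_i\ge Y/\ell$.

Suppose first that the features that are not large contribute at least $Y/2$ to $Y$. Their contribution to $\sum_{i\in H_0}a_i$ is a sum of independent variables in $[0,Y/\ell]$, with mean at least $Y/2$. By the Chernoff bound, it is below $Y/4$ with probability at most $e^{-\ell/16}=\beta$.

Otherwise, the large features contribute more than $Y/2$. The feature components of $\xi_1(y),\dots,\xi_L(y)$ are independent draws from the law $q_ia_i/Y$. Consider the distinct large features drawn so far. As long as their values $a_i$ sum to less than $Y/4$, their total probability is less than $\frac14$, since $q_i\le1$. The next draw is then a new large feature with probability at least $\frac14$. Each such success adds at least $Y/\ell$ to the sum. So the sum fails to reach $Y/4$ with probability at most

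$$\Pr[\mathrm{Bin}(L,\tfrac14)<\ell/4]\le e^{-\ell/16}=\beta.$$

Finally, by Proposition 6(ii), all drawn features belong to $H_1$, except with probability $\beta$ over $y$ and the procedure. □

### 4.4 THE APPROXIMATION GUARANTEE

Algorithm 2 combines the preceding steps.

> **Algorithm 2: Ascent and Rounding**
>
> 1. Set $\beta=\varepsilon/10$. Compute $q$ with Algorithm 1, and let $S=S_q$.
> 2. Fix the features of $S$ to $1$ in every tree.
> 3. For this restricted ensemble, compute $J$ by Proposition 7, and then $H_0$ and $H_1$ by Proposition 8.
> 4. If $|H_0|>2Ck+\log_2(1/\beta)$, return $\varnothing$. Otherwise return $J\cup H_0\cup H_1$.

**Theorem 1.** Consider an ensemble of depth $r$ that is monotone on $I$, any instance $x$, any $k\in[d]$, and parameters $\delta\in(0,1]$ and $\varepsilon\in(0,\frac12)$. A randomized algorithm, running in time polynomial in the input size, $2^r$ and $1/\varepsilon$, returns a set $R\subseteq I$ with

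$$|R|\le\frac{144}{\delta}\cdot\frac{2^r}{r}\,k+\Big(2+\frac1r\log\frac1\varepsilon\Big)^{O(r)}.$$

With probability at least $0.99$, this set satisfies $\mathrm{err}(R)\le(1+\delta)\,\mathrm{opt}_k+\varepsilon$.

*Proof.* Consider one run of Algorithm 2. The size bound holds because $J$ and $H_1$ are small, and $2C=48K/\delta\le144\cdot2^r/(r\delta)$ by (3). Since $\mathbb E\,2^{|H_0|}\le e^{Ck}$, Markov's inequality shows that the test in step 4 discards the solution with probability at most $\beta$.

Let $H=H_0\cup H_1$ and $R=J\cup H$. Note that $S\subseteq H_0$. The restricted ensemble still has the form (2). Its score is $p(y\vee S)$, and its function $\kappa$ is $\kappa(y\vee S)$. Put

$$\Gamma_1=p(y\vee S\vee J)-p(y\vee S),\qquad\Gamma_2=p(y\vee R)-p(y\vee S\vee J).$$

Both quantities are non-negative.

Suppose that $y$ is not deficient, and that (8) and (10) hold for the restricted ensemble. Using Proposition 4(i) and $r\le K$, we obtain

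$$4K\big(\theta-p(y\vee S)\big)\le\tfrac12\kappa(y\vee S)\le r\,\Gamma_1+4\sum_{i\in H}a_i^J(y)\le4K(\Gamma_1+\Gamma_2).$$

Hence $p(y\vee R)\ge\theta$. By Propositions 5, 7 and 8, and the bound on step 4, the expected error of the output is at most

$$E=(1+\delta)\,\mathrm{opt}_k+7\beta.$$

If $E\ge1$, there is nothing more to prove. Otherwise, Markov's inequality shows that the error exceeds $E+\beta$ with probability at most $1/(1+\beta)$. Run Algorithm 2 independently $O(1/\beta)$ times, estimate the error of each output to within $\beta$ by sampling, and return the output with the least estimate. With probability at least $0.99$, its error is at most $E+3\beta=(1+\delta)\,\mathrm{opt}_k+\varepsilon$. □

**Corollary 1.** Fix $r\ge2$, $\delta\in(0,1]$ and $\varepsilon\in(0,\frac12)$. For ensembles of depth $r$, Problem 1 has a randomized polynomial-time algorithm with size factor $145\cdot2^r/(r\delta)$. If SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it has no such algorithm with a constant size factor below $(2^r-1)/r$. Under these assumptions, for fixed $\delta$ and $\varepsilon$, the optimal size factor is therefore $\Theta(2^r/r)$.

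*Proof.* The additive term in Theorem 1 is now a constant $k_0$. If $k\ge k_0$, it is absorbed in the stated factor. If $k<k_0$, enumerate all subsets of $I$ of size at most $k$, and estimate their errors to within $\varepsilon/2$.

For the lower bound, apply Proposition 1(i) with error parameter $0.1$. An algorithm with a smaller factor would return a set of error at most $0.7$ in the first case, and at least $0.9$ in the second. Sampling distinguishes these outcomes. □

Two consequences are worth recording. If the size limit $k$ is strict, we can run the algorithm with budget $\lfloor k/\alpha\rfloor$, where $\alpha$ is its size factor, and return $\varnothing$ if this budget is zero. The output respects the limit and has error at most $(1+\delta)\,\mathrm{opt}_{\lfloor k/\alpha\rfloor}+\varepsilon$.

If $\nu$ candidate features violate monotonicity, we can enumerate their subsets of size at most $k$. For each subset, we fix its features and run the algorithm on the monotone candidates with the remaining budget. Selecting the best result by sampling extends Theorem 1 to arbitrary ensembles, at the cost of a factor $2^\nu\,\mathrm{poly}(\nu)$ in time.

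## 5 DISCUSSION

**Related Work.** The task of minimizing the error within a candidate set, under a size limit, is taken from Bounia and Koriche [2023]. Their bounds apply to every classifier but depend on curvature, whereas ours use the structure of the model. The closest positive result is due to Subercaseaux et al. [2025]. It covers linear models, that is, depth one, with an additive slack and no loss in size. To our knowledge, no polynomial-time constant-factor guarantee valid for every instance was known for monotone ensembles of any depth $r\ge2$.

Other guarantees concern different objectives. For monotone classifiers, subset-minimal abductive explanations are easy to find [Marques-Silva et al., 2021]. The same holds for subset-minimal probabilistic explanations when errors can be computed [Arenas et al., 2022]. Izza et al. [2024] compute locally minimal explanations by sampling and approximate counting. These notions of minimality do not control the size relative to the optimum. Blanc et al. [2021] handle arbitrary classifiers on most instances, with a size bound that depends on average certificate complexity. Bassan et al. [2026] and Koriche and Bounia [2026] obtain approximation guarantees for global explanations, which average over instances. Fourier methods can find biased subcubes [Gopalan et al., 2020], in time at least exponential in $k$.

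Our algorithm borrows several ideas. Measuring the residual deficit after fixing the saturated features is the knapsack-cover technique [Wolsey, 1982, Carr et al., 2000, Kolliopoulos and Young, 2005]. Trading a factor $1+\delta$ in failure probability against a factor $O(1/\delta)$ in cost is familiar from chance-constrained covering [Swamy, 2011]. Proposition 5 adapts the analysis of Winnow [Littlestone, 1988]. Proposition 6 combines standard exponential-clock sampling with the theorem of Lovett et al. [2020]. The new ingredients are the comparison between blockers and pivots (Proposition 4) and its conversion into a high-probability rounding (Propositions 7 and 8).

On the hardness side, Proposition 1(ii) is a form of the known link between small-set expansion and dense subgraphs [Raghavendra and Steurer, 2010]. Proposition 2 uses padding in the manner of Wäldchen et al. [2021] and Kozachinskiy [2023].

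**Perspectives.** Our results are theoretical, and we report no experiments. The constants are too large for the size bound to be informative when explanations must have fewer than ten features. Whether Algorithm 1 performs well at that scale is an empirical matter.

Three mathematical questions remain. First, can the factor $1/\delta$ be removed, giving error $\mathrm{opt}_k+\varepsilon$ with size factor $O(2^r/r)$? Second, does a constant factor survive when only the total score, rather than each tree, is monotone? Third, what is the optimal factor under non-uniform distributions? The counting in Proposition 4 and the compression theorem both use uniformity.

## References

M. Arenas, P. Barceló, M. Romero, and B. Subercaseaux. On computing probabilistic explanations for decision trees. *NeurIPS*, 2022.

P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.

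S. Bassan, X. Huang, and G. Katz. Unifying formal explanations: A complexity-theoretic perspective. *ICLR*, 2026. arXiv:2602.18160.

P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.

L. Bounia and F. Koriche. Approximating probabilistic explanations via supermodular minimization. *UAI*, PMLR 216:216–225, 2023.

R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

P. Gopalan, R. Levin, and U. Wieder. Finding skewed subcubes under a distribution. *ITCS*, 2020.

A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. *AAAI*, 2019.

Y. Izza, K. S. Meel, and J. Marques-Silva. Locally-minimal probabilistic explanations. *ECAI*, 2024. arXiv:2312.11831.

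S. Kolliopoulos and N. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71(4), 2005.

F. Koriche and L. Bounia. Learning global probabilistic explanations. *NeurIPS*, 2026. arXiv:2611.29493.

A. Kozachinskiy. Inapproximability of sufficient reasons for decision trees. arXiv:2304.02781, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. *STOC*, 2020. Numbering as in arXiv:1909.10658.

J. Marques-Silva, T. Gerspacher, M. Cooper, A. Ignatiev, and N. Narodytska. Explanations for monotonic classifiers. *ICML*, 2021.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

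P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.

B. Subercaseaux, M. Arenas, and K. S. Meel. Probabilistic explanations for linear models. *AAAI*, 2025.

C. Swamy. Risk-averse stochastic optimization: Probabilistically-constrained models and algorithms for black-box distributions. *SODA*, 2011.

S. Wäldchen, J. Macdonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research*, 70:351–387, 2021.

L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.
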